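# Twice the Rank: Sharp Identifiability Thresholds for Generic Smooth Gaussian VAEs under Low-Rank MNAR Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully observed auxiliary variable can make a deep generative model identifiable from data missing not at random (MNAR). We determine how many values this variable must take. A missing mechanism has *rank at most $k$* if the probability of a complete record is a sum of at most $k$ products of a function of the data and a function of the latent variable. These factors are unknown, nonparametric and shared by all auxiliary groups. Self-masking is allowed, and positivity is not assumed.

We consider models with Gaussian noise, linearly nondegenerate priors and latent factors, and real-analytic decoders whose tangent spaces at any $4k$ points are independent. Almost every tanh network with $H$ inputs and all other widths at least $8kH$ is such a decoder. Within this class, the decoder is identifiable, up to latent reparameterization and an affine map, **if and only if there are at least $2k$ groups**.

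If the true data factors satisfy an independence condition, the exact threshold is **$k+1$**, and the priors are also identified up to a common reweighting. This condition is automatic at rank one. Hence, within the class, two groups determine the data distribution up to a log-quadratic tilt when missingness depends arbitrarily on the data alone.

## 1 Background

When a value influences whether it is recorded, a generative model can fit the recorded data perfectly and still impute wrongly. Deep models for this situation learn a decoder together with a missing mechanism [1, 2]. Their imputations can be trusted only to the extent that the data separate the two.

Ma and Zhang [1] proposed to obtain this separation from the auxiliary variable $U$ of an identifiable VAE [3]. In their model, GINA, $U$ changes the latent prior and leaves the decoder and mechanism unchanged. The mechanism may depend on both the data and the latent variable. Their stated conditions do not suffice for identifiability (Example 1), but the design raises a basic question: how much unknown missingness can an auxiliary variable undo?

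Shadow-variable theory suggests a pessimistic answer. It handles nonparametric mechanisms through completeness [4, 5], which cannot hold when $U$ takes finitely many values and the data are continuous. The usual results for categorical $U$ restrict the mechanism or the outcome distribution parametrically [6, 9–11]. Yet the auxiliary variables at hand, such as sex, hospital or sensor location, often take only a few values.

## 2 Summary

We show that a nonlinear decoder can take the place of completeness. The number of groups needed is set by the rank of the mechanism's dependence on data and latent variable. We make three contributions.

- **Sufficient conditions.** Under the assumptions of Section 4.1, $2k$ groups identify the decoder against all mechanisms of rank at most $k$, up to the equivalence of Definition 3.1. For *free* mechanisms, $k+1$ groups suffice and also identify the priors up to a common reweighting (Theorem 1). The decoder assumption holds for almost all weights of sufficiently wide networks with the usual analytic activations (Proposition 1).
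- **Matching impossibility results.** With one group fewer, any two decoders can be given mechanisms that make their observed laws identical (Theorem 2).
- **Consequences for imputation.** With factorized Gaussian priors, generic true prior parameters, known noise, free mechanisms and $\max(k+1,2H+2)$ groups, the data distribution is identified up to a constant shift. Complete records can be replaced by blocks of features that each satisfy our assumptions. We also give conditions under which the shift is zero (Corollary 2).

## 3 Problem setting

**Basic notation.** The data are $X\in\mathbb R^D$, the latent variable is $Z\in\mathbb R^H$, and the mask is $R\in\{0,1\}^D$, where $1$ means observed. The group $U\in\{1,\dots,K\}$ is always observed, and each group has positive probability. We write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density and $\mathrm df$ for a Jacobian. "Null" and "almost every" (a.e.) refer to Lebesgue measure, and identities between densities hold a.e.

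Given $U=u$, the latent variable has density $p_u$, and
$$X=f(Z)+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma)\ \text{independent of }(Z,U).$$
The priors $p_u$, the decoder $f$ and the positive definite matrix $\Sigma$ are unknown. Models being compared have the same $D,H,K$.

**Model identifiability.** The latent coordinates are arbitrary, and exponential selection can shift and rescale Gaussian noise. We therefore use the following equivalence.

**Definition 3.1.** The pairs $(f,\Sigma)$ and $(f',\Sigma')$ are *equivalent* if there are $c\in\mathbb R^D$ and an analytic diffeomorphism $\tau$ between open subsets of $\mathbb R^H$ of full measure such that
$$\Sigma'^{-1}f'(\tau(z))=\Sigma^{-1}f(z)+c. \tag{1}$$

With known noise, (1) leaves one additive constant per feature. With unknown diagonal noise, it leaves a location and a scale per feature.

**Why identifiability from complete data is not enough.** The next example applies Example 3 of Miao, Ding and Geng [8] conditionally on $Z$.

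**Example 1.** Take any priors and decoder, $\Sigma=I$ and $b\ne0$. Observe each feature other than the first independently with probability $1/2$. Observe the first with probability $\operatorname{expit}(b\varepsilon_1-b^2/2)$, where $\varepsilon_1=X_1-f_1(Z)$. For every real $t$,
$$\varphi_1(t)\operatorname{expit}(bt-b^2/2)=\varphi_1(t-b)\operatorname{expit}(-bt+b^2/2).$$
So adding $b$ to $f_1$ and negating the logit preserves the observed law, although it changes the law of $X$.

Let the offset of $f_1$ be the unknown parameter. It is identifiable from complete data, every pattern has positive probability, and the graph is the one assumed in [1]. Thus Proposition 1 of [1] fails as stated. Its proof sums the law of $(X_O,R)$ over $R$, but that law is not observed on patterns that hide part of the block $O$.

## 4 Establishing identifiability under mechanisms of rank $k$

### 4.1 Sufficient conditions

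**Data setting D1.** The probability of a complete record does not depend on $U$ and has the form
$$P(R=\mathbf 1\mid X=x,Z=z,U)=s(x,z)=\sum_{j=1}^m\pi_j(x)\,w_j(z),\qquad m\le k. \tag{2}$$
The $\pi_j$ are measurable, the $w_j$ are bounded and measurable, and $s$ is not a.e. zero. The probabilities of the other patterns are unrestricted.

Rank one contains all mechanisms depending only on $X$, mechanisms depending only on $Z$, and their products. Rank $k$ arises when there are $k$ hidden response styles, adopted with probabilities $w_j(Z)$, each with its own MNAR mechanism. The function $s$ may vanish outside an arbitrarily small set of $x$ of positive measure.

Call finitely many functions *nowhere dependent* if every nontrivial linear combination of them is nonzero a.e. Linearly independent real-analytic functions have this property. Distinct Gaussian densities are an example.

**Assumption A1.** The priors $p_1,\dots,p_K$ are nowhere dependent, and so are $w_1,\dots,w_m$.

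Call $f$ *$n$-independent* if $[\mathrm df(z_1),\dots,\mathrm df(z_n)]$ has rank $nH$ whenever $z_1,\dots,z_n$ are distinct.

**Assumption A2.** The decoder is real-analytic and $4k$-independent.

Let $\mathcal M_k$ be the class of models satisfying D1, A1 and A2. Part of the theorem uses one of two further conditions, imposed only on the true mechanism.

**Assumption A3 (free mechanism).** If $h_1,\dots,h_m$ are entire functions on $\mathbb C^D$ and $\sum_jh_j\pi_j=0$ a.e. on $\mathbb R^D$, then all $h_j$ vanish.

**Assumption A4 (logistic type).** The $\pi_j$ are linearly independent, and each is a ratio of finite real linear combinations of functions $e^{v\cdot x}$, $v\in\mathbb R^D$.

A4 covers linearly independent products of logistic regressions. A3 always holds when $m=1$.

A3 also holds if, for each $j$, there is a ball on which the other $\pi_i$ are analytic, while $\pi_j$ agrees on two subsets of positive measure with two different analytic functions on the ball. Indeed, a relation then extends over the ball in two ways, and subtraction gives $h_j=0$. This covers response styles that censor at distinct thresholds. It also covers ReLU mechanism networks in which each style has a kink of its own.

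Write
$$g_u(x)=\int\varphi_\Sigma(x-f(z))\,s(x,z)\,p_u(z)\,dz$$
for the observed subdensity of complete records in group $u$.

**Theorem 1 (Identifiability).** *Let $M,M'\in\mathcal M_k$ have the same subdensities $g_1,\dots,g_K$.*

*(a) If $K\ge2k$, their decoders are equivalent in the sense of (1).*

*(b) Suppose that $K\ge k+1$ and $M$ satisfies A3, or that $K\ge2k$ and $M$ satisfies A4. Then (1) holds, and there is one positive function $r$ such that*
$$p'_u(\tau(z))\,|\det \mathrm d\tau(z)|=r(z)\,p_u(z)\qquad\text{for every }u, \tag{3}$$
$$r(z)\,\varphi_{\Sigma'}\big(x-f'(\tau(z))\big)\,s'(x,\tau(z))=\varphi_\Sigma(x-f(z))\,s(x,z). \tag{4}$$

Equations (3) and (4) identify the joint law of $(Z,X)$ among complete records in every group, up to $\tau$. The proof is in Appendices A and B.

**Remark: idea of the proof.** At each $x$, the vector $(g_u(x))_u$ lies in a subspace of $\mathbb R^K$ of dimension at most $k$ that does not involve the $\pi_j$. If two models agree, their subspaces intersect, so a wedge product of Laplace transforms vanishes. This wedge product is the transform of a measure carried by sums of points from the two decoder manifolds. With enough groups its density is nonzero a.e., so it can vanish only by cancellation between different representations of the same sum. Under A2, such cancellation forces the manifolds to be translates after multiplication by the inverse noise covariances.

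### 4.2 The thresholds cannot be lowered

**Theorem 2 (Non-identifiability).**

*(a) Fix nowhere dependent priors, any measurable decoders $f,f'$, and any covariances $\Sigma,\Sigma'$. Let $k_1,k_2\ge1$ and $K\le k_1+k_2-1$. There are mechanisms of ranks at most $k_1$ and $k_2$, satisfying D1 and A1, for which the two models have the same observed law on all patterns.*

*(b) For all $k,K\ge2$, any decoder satisfying A2 belongs to two models in $\mathcal M_k$ that have the same observed law and violate (3).*

The proof is in Appendix C. If $f$ satisfies A2, then so does $2f$, and $(f,\Sigma)$ and $(2f,\Sigma)$ are inequivalent: comparing tangent spaces in (1) would force $\tau(z)=z$ and make $f$ constant.

Taking $k_1=k_2=k$ therefore shows that $2k$ is the exact threshold whenever $\mathcal M_k$ is nonempty. Taking $k_1=1$ and $k_2=k$ makes the true mechanism free, so $k+1$ is exact under A3. Part (b) shows that identifying the priors requires some condition such as A3 or A4, however large $K$ is.

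### 4.3 Neural decoders satisfy A2

**Proposition 1.** *Let $n\ge2$, and let the activation $\sigma$ be real-analytic, with $\sigma''$ integrable and not identically zero. Consider a fully connected network with $H$ inputs, at least one hidden layer and an affine output layer. If all hidden widths and the output dimension are at least $2nH$, the network is $n$-independent for almost all weights and biases.*

This includes tanh, sigmoid, softplus, GELU and SiLU networks of every depth. Taking $n=4k$ gives A2 at width $8kH$, and also gives it for every block of at least $8kH$ outputs. The proof is in Appendix D.

## 5 Consequences for imputation and for GINA

The proofs for this section are in Appendix E.

**Corollary 1 (Two groups).** *Let $K\ge2$. Suppose that $M,M'\in\mathcal M_1$ have the same observed law and that $s,s'$ depend only on $x$. Then there are $C>0$ and $c\in\mathbb R^D$ such that*
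$$p'(x\mid u)=C\,e^{c\cdot x}\,\frac{\varphi_{\Sigma'}(x)}{\varphi_\Sigma(x)}\;p(x\mid u)\qquad\text{for every }u. \tag{5}$$
*If $s$ and $s'$ are also bounded away from zero, the two data distributions are equal.*

Here the priors, decoder and mechanism all range over infinite-dimensional classes. A binary variable reduces the uncertainty about the data distribution to finitely many numbers. With known noise, a sensitivity analysis over the tilts $e^{c\cdot x}$ covers every alternative in this class.

**Learning without a mechanism model.** In this setting,
$$P(U=u\mid X=x,R=\mathbf 1)\propto P(U=u)\,p(x\mid u).$$
This is the conditional likelihood of [9], and it does not contain $s$. Every population maximizer satisfying A1 and A2 obeys (5). To see this, note that a maximizer has $p'(x\mid u)=h(x)p(x\mid u)$ on $\{s>0\}$ for some $h>0$. Apply Corollary 1 with the mechanisms $s\min(1,h)$ and $s\min(1,1/h)$, hiding all incomplete records entirely.

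**Records observed in blocks.** For a set of features $O$, put
$$s_O(x_O,z)=P(R_O=\mathbf 1\mid X_O=x_O,Z=z,U).$$
The pair $(X_O,R_O)$ defines a model with decoder $f_O$. As in [1], we now ask only for a cover by blocks that are sometimes fully observed.

**Corollary 2 (Gaussian priors, no complete records needed).** *Consider two models with factorized Gaussian priors, the same covariance $\Sigma$ and the same observed law. Suppose the features are covered by blocks on each of which both models belong to $\mathcal M_k$ and the true mechanism is free. Let $K\ge\max(k+1,2H+2)$, and let the true prior parameters lie outside a null set depending only on $H$ and $K$.*

*Then there is one map $\tau$, consisting of a permutation, coordinatewise scalings and shifts, that carries each $p_u$ to $p'_u$, and*
$$f'\circ\tau=f+b$$
*for a constant vector $b$. Moreover, $b_O=0$ on any block where either of the following holds:*

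1. *the true $s_O$ is bounded away from zero;*
2. *neither $s_O$ nor $s'_O$ depends on $z$, and the range of $f_O$ lies in no hyperplane.*

*If also $K\ge2k$, A4 may replace freeness.*

Thus the centered data distribution is identified in every group. When $b=0$, so is every imputation distribution $p(x_{\rm mis}\mid x_{\rm obs},u)$.

**Remark: the shift is a real ambiguity.** Suppose that $f$ is bounded, and that $s\le1/2$ vanishes outside a bounded set of $x$. For small $b$, the decoder $f+b$ and the mechanism
$$s(x,z)\,\varphi_\Sigma(x-f(z))\big/\varphi_\Sigma(x-f(z)-b)$$
form a model of the same rank with the same $g_u$.

## 6 Related works

**Deep models for MNAR data.** The joint modeling of data and mask follows not-MIWAE [2]. The combination of auxiliary priors, latent-dependent missingness and observed blocks is due to Ma and Zhang [1]. Xie, Xue and Wang [7] study identification without an auxiliary variable. They exclude self-censoring, take the mask's latent variable to be independent of the data, and bound the probability of a complete record away from zero. We drop these three restrictions and instead assume groups, Gaussian noise and a curved decoder.

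**Shadow variables and selection.** Completeness underlies the nonparametric results [4, 5] and the self-censoring model [12]. Parametric regressions can be identified with an unspecified mechanism [9, 10]. Wang, Shao and Kim [11] and Beppu and Morikawa [6] allow categorical instruments by restricting the response model and assuming monotone likelihood ratios. The latter note that mixtures fall outside their framework. Unknown truncation or selection has also been treated for Gaussian and other specified outcome families [13, 14]. In our setting $U$ need not be a shadow variable, since $U$ and $R$ can be dependent given $X$ through $Z$. We know of no earlier threshold in terms of the rank in (2).

**Sources of the techniques.** At rank one, our wedge identity is the cross-relation of blind channel identification [15]. The pair $2k$ and $k+1$ parallels uniform and generic uniqueness in sparse recovery (see [16] for the uniform bound). Comparing tangent spaces of two decompositions is standard in tensor identifiability [17] and in the theory of double translation manifolds [18]. A2 is a relative of total skewness and multiple regularity [19, 20]. Lemma 3 is the dimension count of [21, 22]. The passage from Gaussian likelihood ratios to a coordinatewise affine map follows [3, 23].

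## 7 Conclusion

In the class $\mathcal M_k$, identifying the decoder takes exactly $2k$ groups, or $k+1$ when the true mechanism is free. Neither number grows with the size of the network or with the complexity of the individual factors $\pi_j$.

These are population results. We give no convergence rates, and recovery from a small observation window may be very ill-conditioned. The latent dimension is fixed, both models must belong to the class, and the constant in $8kH$ is not optimized. ReLU decoders and mechanisms of infinite rank, such as a typical $\operatorname{expit}(a(x)+b(z))$, are not covered. The mechanisms in Theorem 2 vanish outside a ball, so the lower bounds do not address classes with a positivity assumption.

## Appendix A: Sums of points on curved manifolds

**Lemma 1.** *Let $\Phi:\mathbb R^N\to\mathbb R^D$ be real-analytic and $v\in\mathbb R^D$. There is a Borel set $G$ of full measure with the following property. If $\xi,\tilde\xi\in G$ and $\Phi(\tilde\xi)=\Phi(\xi)+v$, then some analytic map $\psi$ near $\xi$ satisfies $\psi(\xi)=\tilde\xi$ and*
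$$\Phi\circ\psi=\Phi+v,\qquad \operatorname{im}\mathrm d\Phi(\psi(\cdot))=\operatorname{im}\mathrm d\Phi(\cdot). \tag{6}$$

*Proof.* The maximal rank of $\mathrm d\Phi$ is attained on an open set of full measure. By the constant rank theorem, this set is covered by countably many open sets $W_a$ on which $\Phi$ is a submersion onto an embedded analytic manifold $N_a$. All the $N_a$ have the same dimension.

Consider a point of $N_a\cap(N_b-v)$ where the two manifolds have different germs. Near it, $N_b-v$ is the zero set of an analytic map whose restriction to $N_a$ is not identically zero. Such points therefore form a null subset of $N_a$, and their preimage in $W_a$ is null. Obtain $G$ by removing Borel null sets containing these preimages, for all $a,b$.

If $\xi\in G\cap W_a$ and $\tilde\xi\in W_b$ are as in the statement, the two germs at $\Phi(\xi)$ agree. Let $\psi$ be $\Phi+v$ followed by a local analytic section of $W_b\to N_b$ through $\tilde\xi$. Both images in (6) are the tangent space of the common germ. ∎

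**Lemma 2 (Rigidity).** *Let $m\ge1$, $m'\ge0$ and $n=m+m'$. Let $F,F':\mathbb R^H\to\mathbb R^D$ be real-analytic and $2n$-independent, and put*
$$\Phi(z,y)=\sum_{i=1}^mF(z_i)+\sum_{j=1}^{m'}F'(y_j).$$
*Call a function of $(z,y)$ symmetric if it is invariant under permutations of the $z_i$ and of the $y_j$. Let $\omega$ and $\omega_v$ be symmetric integrable functions with values in a Euclidean space.*

*(a) Let $m'=0$ and let $V\subset\mathbb R^D$ be finite. If $\sum_{v\in V}\int e^{x\cdot(\Phi+v)}\omega_v=0$ for all $x\in\mathrm i\mathbb R^D$, then every $\omega_v$ vanishes a.e.*

*(b) Let $m'\ge1$. If $\omega\ne0$ a.e. and $\int e^{x\cdot\Phi}\omega=0$ for all $x\in\mathrm i\mathbb R^D$, then $F'\circ\tau=F+c$ for a constant $c$ and an analytic diffeomorphism $\tau$ between open sets of full measure.*

*Proof.* Write $T_z=\operatorname{im}\mathrm dF(z)$ and $T'_y=\operatorname{im}\mathrm dF'(y)$. For each map, distinct points have distinct tangent spaces.

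Choose $G$ satisfying Lemma 1 for all $v\in V-V$ in (a), and for $v=0$ in (b). Removing a null set, assume that $G$ is symmetric and that its elements have distinct $z_i$ and distinct $y_j$.

Take $\xi,\tilde\xi\in G$ and $\psi=(\tilde z,\tilde y)$ as in Lemma 1. Restrict $\psi$ to a product of small balls on which each of the lists $(z_i)$, $(y_j)$, $(\tilde z_a)$, $(\tilde y_b)$ has distinct entries.

**Step 1: each $\tilde z_a$ is identically some $z_i$, or does not depend on $z$.** Suppose that $\tilde z_a$ depends on $z_i$ and is not identically $z_i$. By analyticity, there is a point where $\tilde z_a\ne z_i$ and $\partial\tilde z_a/\partial z_i\ne0$.

Freeze the other $n-1$ arguments, and let $L$ be the sum of their tangent spaces. Move $z_i$ along a short segment on which $\tilde z_a$ has nonzero derivative. This gives values $\zeta_1,\dots,\zeta_n$ of $z_i$ and corresponding values $\tilde\zeta_1,\dots,\tilde\zeta_n$ of $\tilde z_a$, with all $2n$ points distinct.

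By (6), $T_{\tilde\zeta_l}\subset T_{\zeta_l}+L$. So all $2n$ tangent spaces lie in $L+\sum_lT_{\zeta_l}$, which has dimension at most $(2n-1)H$. This contradicts $2n$-independence. In the same way, each $\tilde y_b$ is identically some $y_j$ or does not depend on $y$.

**Step 2: proof of (a).** Cancel the copied terms in $\Phi\circ\psi=\Phi+v$. The sum of the uncopied $F(z_i)$ is then constant, so there are no uncopied terms. Hence $v=0$ and $\tilde\xi$ is a permutation of $\xi$. The sets $\Phi(G)+v$, $v\in V$, are thus disjoint, and $\Phi$ is injective on $G$ up to permutation.

By Fourier uniqueness, the sum of the pushforwards of $\omega_v\,dz$ under $\Phi+v$ is zero. If some $\omega_v$ is not a.e. zero, one of its coordinates has a constant strict sign on a symmetric compact set $C\subset G$ of positive measure. Evaluating the zero measure on $\Phi(C)+v$ gives $\int_C\omega_v=0$, a contradiction.

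**Step 3: matched points.** We turn to (b). Let $Z_c$ be the set of points near which $F'\circ\tau=F+c$ for some analytic map $\tau$. Such a map is a local diffeomorphism, and $T'_{\tau(z)}=T_z$. So $z$ determines $\tau(z)$ and $c$, and $\tau(z)$ determines $z$. The $Z_c$ are therefore disjoint open sets, and $\tau$ maps them diffeomorphically onto disjoint open sets $Y_c$.

Call $(z,y)$ *balanced* if there are nonempty index sets $I,J$ of equal size such that
$$z_i\in Z_{c_i}\ (i\in I),\qquad y_j\in Y_{c'_j}\ (j\in J),\qquad \sum_Ic_i=\sum_Jc'_j.$$
We claim that $\xi$ is balanced unless $\tilde\xi$ is a permutation of it.

Let $I,J$ index the inputs that $\psi$ does not copy, and let $\tilde I,\tilde J$ index the outputs that are not copies. Then $|\tilde I|=|I|$ and $|\tilde J|=|J|$. Step 1 gives
$$\sum_{b\in\tilde J}F'(\tilde y_b(z))-\sum_{i\in I}F(z_i)=\sum_{j\in J}F'(y_j)-\sum_{a\in\tilde I}F(\tilde z_a(y)). \tag{7}$$
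The two sides depend on different variables, so both are constant.

Differentiating the left side gives $\bigoplus_IT_{z_i}\subset\bigoplus_{\tilde J}T'_{\tilde y_b}$, so $|I|\le|J|$. The right side gives the reverse inequality. Hence $|I|=|J|$ and
$$\bigoplus_{i\in I}T_{z_i}=\bigoplus_{b\in\tilde J}T'_{\tilde y_b(z)}. \tag{8}$$
If $I$ is empty, $\psi$ is a permutation.

Otherwise fix $i\in I$ and $z$. Choose $z^*$ with $z_i^*=z_i$ and with every other coordinate in $I$ moved to a new point. Intersect the spaces (8) at $z$ and $z^*$. By independence for $F$, the intersection is $T_{z_i}$. By independence for $F'$, it is the direct sum of the $T'_y$ over points $y$ common to the lists $(\tilde y_b(z))_{\tilde J}$ and $(\tilde y_b(z^*))_{\tilde J}$. Therefore $T_{z_i}=T'_{\tilde y_b(z)}$ for exactly one $b$.

The sets of $z$ giving each $b$ are closed and disjoint, and the neighborhood is connected. So $b=b(i)$ does not depend on $z$, and $i\mapsto b(i)$ is a bijection onto $\tilde J$. Since a tangent space determines its point, $\tilde y_{b(i)}$ is a function of $z_i$ alone.

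The left side of (7) is now a sum of functions $F'(\tilde y_{b(i)}(z_i))-F(z_i)$ of separate variables. Each must be a constant $c_i$, so $z_i\in Z_{c_i}$. Likewise the right side is a sum of constants $c'_j$ with $y_j\in Y_{c'_j}$. This proves the claim.

**Step 4: proof of (b).** The pushforward of $\omega\,dz\,dy$ under $\Phi$ is zero. Suppose that a Borel set of positive measure consists of unbalanced points. Since $\omega\ne0$ a.e., there is a symmetric compact set $C\subset G$ of unbalanced points, of positive measure, on which one coordinate of $\omega$ has a constant strict sign. Step 3 gives $G\cap\Phi^{-1}(\Phi(C))=C$. Hence $\int_C\omega=0$, a contradiction.

A point with all $z_i$ outside $\bigcup_cZ_c$ is unbalanced. So $\bigcup_cZ_c$ has full measure, and the same holds for $\bigcup_cY_c$. If $Z_c$ and $Y_{c'}$ were nonempty with $c\ne c'$, then $Z_c^m\times Y_{c'}^{m'}$ would be a nonempty open set of unbalanced points. Only one $c$ therefore occurs. ∎

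## Appendix B: Proof of Theorem 1

**Laplace transforms.** Put
$$F=\Sigma^{-1}f,\qquad q=\tfrac12f^\top\Sigma^{-1}f,\qquad \alpha=e^{-q}(p_1,\dots,p_K)^\top,$$
and define $F',q',\beta$ in the same way from $M'$. Both $F$ and $F'$ satisfy A2. Let $m,m'\le k$ be the numbers of terms in (2), and set
$$A_j(x)=\int e^{x\cdot F}w_j\,\alpha\,dz,\qquad B_l(x)=\int e^{x\cdot F'}w'_l\,\beta\,dy.$$
These $\mathbb C^K$-valued functions are entire, because $x\cdot F-q\le\frac12x^\top\Sigma^{-1}x$ for real $x$, and similarly for $M'$. The vector $g=(g_u)_u$ satisfies
$$g=\varphi_\Sigma\sum_j\pi_jA_j=\varphi_{\Sigma'}\sum_l\pi'_lB_l, \tag{9}$$
and it is nonzero on a set of positive measure.

Expanding a wedge product and averaging over permutations of the integration variables gives Andréief's identity:
$$A_1\wedge\dots\wedge A_m=\frac1{m!}\int e^{x\cdot\sum_iF(z_i)}\det[w_j(z_i)]\;\alpha(z_1)\wedge\dots\wedge\alpha(z_m)\,dz. \tag{10}$$

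We also use the following consequence of A1.

**(N)** Each of the vector functions $\alpha,\beta,w,w'$ lies in a given proper subspace only on a null set. By Fubini, appending their values at a.e. chosen points to an independent list preserves independence, until the ambient dimension is reached.

**Part (a).** Wherever (9) holds and $g\ne0$, the vectors $A_1,\dots,A_m,B_1,\dots,B_{m'}$ are dependent. Their wedge product is entire and vanishes on a real set of positive measure, so it vanishes identically. By (10), $\int e^{x\cdot\Phi}\omega=0$, where
$$\omega=\det[w_j(z_i)]\det[w'_l(y_i)]\;\alpha(z_1)\wedge\dots\wedge\alpha(z_m)\wedge\beta(y_1)\wedge\dots\wedge\beta(y_{m'}).$$
This function is integrable and symmetric. Since $K\ge m+m'$, it is nonzero a.e. by (N). Lemma 2(b) gives (1).

**Part (b), Step 1: the decoder.** Put $h_j=A_j\wedge B_1\wedge\dots\wedge B_{m'}$. By (9),
$$\sum_j\pi_jh_j=0\quad\text{a.e.} \tag{11}$$
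Under A3, every $h_j$ vanishes. The argument for (a), applied to the single column $A_1$, then gives (1) and needs only $K\ge m'+1$. Under A4, (1) follows directly from (a).

**Step 2: a pointwise identity.** Put $\bar\beta=(\beta\circ\tau)|\det\mathrm d\tau|$ and $\bar w=w'\circ\tau$. These still satisfy (N). A change of variables gives
$$B_l=e^{c\cdot x}\bar B_l,\qquad \bar B_l=\int e^{x\cdot F}\bar w_l\,\bar\beta\,dz.$$
Let $n=m'+1\le2k$, and define the $K\times n$ matrix
$$C_j(z)=[\,w_j\alpha,\ \bar w_1\bar\beta,\ \dots,\ \bar w_{m'}\bar\beta\,](z).$$
Let $P$ be the symmetric $n$-linear map for which $P(C,\dots,C)$ is the wedge product of the columns of $C$. Then
$$h_j=e^{m'c\cdot x}\int e^{x\cdot\sum_{i=1}^nF(z_i)}\,\omega_j\,dz,\qquad \omega_j=P(C_j(z_1),\dots,C_j(z_n)).$$

Under A3, Lemma 2(a) gives $\omega_j=0$ a.e. Under A4, use a common denominator to write $\pi_j=Q^{-1}\sum_{v\in V}\gamma_{vj}e^{v\cdot x}$. The matrix $(\gamma_{vj})$ has full column rank. Multiply (11) by $Qe^{-m'c\cdot x}$ and continue analytically. Lemma 2(a) gives $\sum_j\gamma_{vj}\omega_j=0$ for every $v$, so again $\omega_j=0$ a.e.

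Let $\mathcal L_j$ be the space of matrices $\int\lambda C_j\,dz$ with $\lambda$ bounded and measurable. By Fubini, $P$ vanishes on $\mathcal L_j^n$. A linear functional that annihilates $\mathcal L_j$ annihilates $C_j(z)$ a.e., so $C_j(z)\in\mathcal L_j$ a.e. Consequently,
$$\text{the columns of }\sum_i\lambda_iC_j(z_i)\text{ are dependent} \tag{12}$$
for all real $\lambda_i$ and all points $z_i$ in a set of full measure.

**Step 3: the priors.** Apply (12) with $m'$ points. The coefficient of $\lambda_1^2\lambda_2\cdots\lambda_{m'}$ in the wedge product of the columns is
$$w_j(z_1)\det[\bar w_l(z_i)]\;\alpha(z_1)\wedge\bar\beta(z_1)\wedge\dots\wedge\bar\beta(z_{m'}),$$
and it must vanish. Since $K\ge m'+1$, (N) forces $\alpha\wedge\bar\beta=0$ a.e. Thus $\alpha=\rho\bar\beta$ for a positive scalar function $\rho$. This is (3), with $r=e^{q'\circ\tau-q}/\rho$.

**Step 4: the mechanism.** Now $C_j=\bar\beta\,[\rho w_j,\bar w^\top]$. Apply (12) with $m'+1$ points. The vectors $\bar\beta(z_i)$ are independent a.e., so
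$$\det[\rho(z_i)w_j(z_i),\ \bar w(z_i)^\top]_{i\le m'+1}=0\quad\text{a.e.}$$
Fix typical $z_2,\dots,z_{m'+1}$ and expand along the first row. The cofactor of the first entry is nonzero by (N). Hence $\rho w_j=\sum_l\Gamma_{lj}\bar w_l$ for a constant matrix $\Gamma$, and so $A_j=\sum_l\Gamma_{lj}\bar B_l$.

By (10), (N) and Lemma 2(a), the entire function $\bar B_1\wedge\dots\wedge\bar B_{m'}$ is not identically zero. The $\bar B_l(x)$ are therefore independent for a.e. real $x$. Comparing coefficients in (9) gives $\varphi_\Sigma\Gamma\pi=\varphi_{\Sigma'}e^{c\cdot x}\pi'$. Taking the inner product with $\bar w(z)$ yields
$$\varphi_\Sigma(x)\,\rho(z)\,s(x,z)=\varphi_{\Sigma'}(x)\,e^{c\cdot x}\,s'(x,\tau(z)). \tag{13}$$
Multiplication by $e^{x\cdot F(z)-q(z)}/\rho(z)$ gives (4). ∎

## Appendix C: Proof of Theorem 2

In both constructions an incomplete record is hidden entirely. Equality of the $g_u$ then implies equality of the observed laws.

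**Part (a).** Choose positive integers $m\le k_1$ and $m'\le k_2$ with $m+m'-1=K$. Put $\kappa=\varphi_\Sigma\circ f$, $\kappa'=\varphi_{\Sigma'}\circ f'$ and $p=(p_u)_u$, and define
$$\ell(\chi)=\int\chi\,\kappa\kappa'\,p\,dz\in\mathbb R^K.$$
This map is onto when $\chi$ ranges over real trigonometric polynomials with arbitrary frequencies. Indeed, if $\gamma$ is orthogonal to its range, then $\kappa\kappa'\,\gamma\cdot p$ has zero Fourier transform, so $\gamma=0$.

Take $\chi_1=\chi'_1=1$, and choose further trigonometric polynomials such that
$$\ell(1),\ \ell(\chi_2),\dots,\ell(\chi_m),\ \ell(\chi'_2),\dots,\ell(\chi'_{m'})$$
is a basis. The families $w_j=\kappa'\chi_j$ and $w'_l=\kappa\chi'_l$ are bounded and nowhere dependent. Define the continuous functions
$$E_j(x)=\int\varphi_\Sigma(x-f)\,w_j\,p\,dz,\qquad E'_l(x)=\int\varphi_{\Sigma'}(x-f')\,w'_l\,p\,dz.$$
At $x=0$ they equal $\ell(\chi_j)$ and $\ell(\chi'_l)$.

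Set $t_1=1$ and consider the system
$$\sum_{j=1}^mt_jE_j(x)=\sum_{l=1}^{m'}t'_lE'_l(x).$$
It has $K$ equations and $K$ unknowns. At $x=0$ it is nonsingular, and its solution has $t'_1=1$ and all other unknowns zero. On a small ball around $0$ the solution is continuous, and both $\sum_jt_j(x)\chi_j(z)$ and $\sum_lt'_l(x)\chi'_l(z)$ lie in $[1/2,2]$ for all $z$.

Let $\pi_j=\delta t_j$ and $\pi'_l=\delta t'_l$ on this ball, and let them vanish elsewhere. For small $\delta>0$, both mechanisms take values in $[0,1]$, and $g=g'$.

**Part (b).** Take distinct Gaussian densities $p_1,\dots,p_K,p'_K$, and set $p'_u=p_u$ for $u<K$. Use the same $f$ and $\Sigma$ in both models. Put
$$\ell_x(w)=\int\varphi_\Sigma(x-f)\,(p_K-p'_K)\,w\,dz.$$
The difference $p_K-p'_K$ takes both signs. So there are functions $w_\pm$, each a narrow Gaussian bump plus a small positive constant, with $\ell_0(w_+)>0>\ell_0(w_-)$. Let $w_1$ be their convex combination with $\ell_0(w_1)=0$, and let $w_2=w_+$. These two functions are analytic and linearly independent.

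For $x$ in a small ball around $0$, give both models the mechanism
$$s(x,z)=\delta\Big(w_1(z)-\frac{\ell_x(w_1)}{\ell_x(w_2)}\,w_2(z)\Big),$$
and put $s=0$ elsewhere. For a small ball and small $\delta$ this is a probability, and $g=g'$. Any $\tau$ in (1) is the identity, by comparison of tangent spaces. Then (3) would give $r=1$ from group $1$ and $p'_K=p_K$ from group $K$, which is false. ∎

## Appendix D: Proof of Proposition 1

**Lemma 3** (cf. [21, 22]). *Let $\mathcal P$ be a smooth manifold of dimension $N$, and let $\Psi$ be a smooth real function on an open subset of $\mathcal P\times\mathbb R^d$. Suppose that each $\Psi(\xi,\cdot)$ is real-analytic and does not vanish identically on any nonempty open set. If $L>N$, then for a.e. $(\theta_1,\dots,\theta_L)$ no $\xi$ satisfies $\Psi(\xi,\theta_l)=0$ for all $l$.*

*Proof.* At each zero of $\Psi$, some derivative $\partial_\theta^\gamma\Psi$ vanishes and has nonzero gradient in $\theta$. The solutions $(\xi,\theta_1,\dots,\theta_L)$ are thus covered by countably many sets on which $\partial_\theta^{\gamma_l}\Psi(\xi,\theta_l)=0$ with nonzero gradient in $\theta_l$, for every $l$. Each such set is a manifold of dimension $N+Ld-L<Ld$. Its projection to $\mathbb R^{Ld}$ is null. ∎

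Distinct translates of $\sigma''$ are linearly independent. Otherwise, taking Fourier transforms, a nonzero trigonometric polynomial would vanish on an interval where the transform of $\sigma''$ is nonzero. Distinct translates of $\sigma'$, and of $\sigma$, are therefore also independent.

Let $h$ be an injective analytic immersion of $\mathbb R^H$, initially the identity. A unit in the next layer computes $\sigma(a\cdot h+b)$. For distinct $z_1,\dots,z_n$ and a unit vector $(v_1,\dots,v_n)\in\mathbb R^{nH}$, put
$$\Psi=\sum_i\sigma'(a\cdot h(z_i)+b)\;a\cdot\mathrm dh(z_i)v_i.$$
Choose $a$ so that the numbers $a\cdot h(z_i)$ are distinct and some $a\cdot\mathrm dh(z_i)v_i$ is nonzero. Then $\Psi$ is not identically zero in $b$. The tuples $(z,v)$ form a manifold of dimension $2nH-1$. By Lemma 3, a layer of at least $2nH$ units is $n$-independent for almost all weights.

The layer is also injective for almost all weights. For this, apply Lemma 3 to $\sigma(a\cdot h(z_1)+b)-\sigma(a\cdot h(z_2)+b)$ on the $2H$-dimensional manifold of distinct pairs. We can therefore repeat the argument through all hidden layers.

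For the output layer, apply Lemma 3 to $\Psi=a\cdot\sum_i\mathrm dh(z_i)v_i$, where $h$ is the last hidden layer. At every stage the exceptional weights form a projection of a $\sigma$-compact set, hence a Borel set. Fubini's theorem completes the proof. ∎

## Appendix E: Proofs of the corollaries

**Corollary 1.** A rank-one mechanism is free, so Theorem 1(b) applies. Since $s,s'$ do not depend on $z$, (13) shows that $\rho$ is constant. The data densities are
$$p(x\mid u)=\varphi_\Sigma(x)\int e^{x\cdot F}\alpha_u\,dz,\qquad p'(x\mid u)=\varphi_{\Sigma'}(x)\,e^{c\cdot x}\int e^{x\cdot F}\bar\beta_u\,dz.$$
Together with $\alpha=\rho\bar\beta$, this gives (5) with $C=1/\rho$.

If both mechanisms are bounded away from zero, the multiplier in (5) equals $s/s'$. Its logarithm is then a bounded polynomial, so the multiplier is constant. Normalization makes it $1$. ∎

**Corollary 2.** Write $p_u=\exp(\eta_u\cdot t-\Lambda(\eta_u))$, where $t(z)=(z_i,z_i^2)_{i\le H}$. Theorem 1(b) gives $\tau_O,c_O,r_O$ on each block. Dividing (3) by its instance for group $1$ gives
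$$\log\frac{p_u(z)}{p_1(z)}=\log\frac{p'_u(y)}{p'_1(y)},\qquad y=\tau_O(z).$$
For a.e. true parameters, the differences $\eta_u-\eta_1$ span $\mathbb R^{2H}$. Hence $t(z)=S\,t(y)+v$, with $S$ and $v$ independent of $O$.

Both $z_i$ and $z_i^2$ are thus polynomials in $y$ of degree at most two without mixed terms. This forces $z_i$ to be affine in a single coordinate of $y$. Since $\tau_O$ is a diffeomorphism, it is a permutation with scalings and shifts. It is the same map $\tau$ for every block.

The left side of (3) is now a factorized Gaussian density. So all the $r_O$ equal one function $r=\exp(\delta\cdot t-\gamma)$. Integrating (3) gives
$$\Lambda(\eta_u+\delta)-\Lambda(\eta_u)-\gamma=0\qquad\text{for every }u.$$
If $\delta\ne0$, strict convexity of $\Lambda$ shows that the left side has nonzero gradient in $\eta_u$. Apply Lemma 3 to the $(2H+1)$-dimensional manifold of pairs $(\delta,\gamma)$ with $\delta\ne0$. Since $K\ge2H+2$, there is no such solution for a.e. $(\eta_u)_u$. Thus $r=1$.

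Equation (1) on the covering blocks now gives $f'\circ\tau=f+b$, with $b_O=\Sigma_Oc_O$. Equation (4) becomes
$$s'_O(x,\tau(z))=s_O(x,z)\exp\!\big(-c_O\cdot(x-f_O(z))+\tfrac12c_O\cdot b_O\big).$$
In case 1, the right side is unbounded unless $c_O=0$. In case 2, $c_O\cdot f_O$ must be constant, which again gives $c_O=0$. ∎
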